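\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{The price of artificial samples in goodness-of-fit testing\\ for spherical and hyperspherical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A goodness-of-fit test can do without the functional form of the null distribution by comparing $n$ observations with $m$ artificial ones drawn from it. We determine what this costs in the worst case over all distances generated by a countable class of $[0,1]$-valued functions. For each such distance, and for alternatives with density ratio at most $B$, a permutation test with $m$ of order $Bn^2$ attains the worst-case minimax separation of tests that know the null distribution. It also attains twice the minimax separation of each individual null distribution. Both statements hold up to an additive term $1/n$ and a small loss in the error probabilities.

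The order $Bn^2$ is optimal. Fix the separation and the error probabilities up to constant factors, suppose that $k$ observations suffice for every known null distribution, and let the density ratio lie in $[1/B,B]$, $B\ge4$. Then sample sizes $n\le m$ suffice for all such distances if and only if, up to constants, $n\ge k$ and $n+m/B\ge k^2$. Without a bound on the ratio, there is a distance for which of order $k^2$ real observations are needed, however large $m$ is. This distance is constructed for the purpose, and no claim is made about the computational cost of the optimal test.
\end{abstract}

\section{Introduction}\label{intro}

Let $d\ge2$, put $\Sph=\{x\in\RR^d:\|x\|=1\}$, and let $X_1,\ldots,X_n$ be independent observations on $\Sph$ with unknown distribution $Q$. We study the hypothesis
\[
H_0:\ Q=P
\]
when $P$ is accessible only through an \emph{artificial sample} $Y_1,\ldots,Y_m$, drawn from $P$ independently of the data. A \emph{simulation test} is a possibly randomized test based on the two samples that does not otherwise depend on $P$. It has level $\alpha$ if its rejection probability is at most $\alpha$ whenever $Q=P$, for every $P$.

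Tests of this kind were proposed by Friedman \cite{Fr} and used with $m=n$ in \cite{CJMZ}. Ebner, Henze and Meintanis \cite{EHM} turn the device into a general method for spherical data, comparing the empirical characteristic functions of the two samples for arbitrary $m$. In their experiments the power grows with $m$, and they suggest that the artificial sample may be the reason why their test trails the best tests of uniformity. This raises a basic question. How large must $m$ be before simulating $P$ is as good as knowing it, and is there always such an $m$?

Answers are known for particular distances and classes of distributions. For H\"older densities the one-sample and two-sample rates agree \cite{APS}. For the total variation distance on $K$ cells, at fixed separation, a known null distribution requires of order $k=\sqrt K$ observations \cite{Pa,VV}. Two samples of equal size require $k^{4/3}$ \cite{BFRSW,CDVV}, and a larger artificial sample reduces this to $\max(k,k^2/\sqrt m)$ \cite{BV,DK}. Rates that depend on the individual null distribution are studied in \cite{BW,LCS}, and the case where the alternative is simulated as well in \cite{GP}. For general distances, Bun, Desai and Ferreira Pinto \cite{BDF} determine the complexity of testing a known null distribution up to a quadratic gap, in terms of Rademacher complexity. We are not aware of a sharp comparison of simulation with knowledge that covers general distances.

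To set up such a comparison, let $\cF$ be a countable class of Borel functions from $\Sph$ to $[0,1]$. Write $Pf=\int f\,{\rm d}P$ and
\begin{equation}\label{rho}
\rho(P,Q)=\sup_{f\in\cF}|Pf-Qf|.
\end{equation}
Up to scaling, this covers the weighted $L^2$-distance of characteristic functions used in \cite{EHM}, the spherical cap discrepancy, the $1$-Wasserstein distance and the total variation distance on a finite partition. The benchmark is the minimax separation for a \emph{known} null distribution,
\begin{equation}\label{radius}
\eps_n(P;\alpha,\beta)=\inf_{\tau:\,P^n\tau\le\alpha}\ \sup\big\{\rho(P,R):\ R^n\tau<1-\beta\big\},
\qquad
\eps_n^*(\alpha,\beta)=\sup_P\eps_n(P;\alpha,\beta).
\end{equation}
Here $\tau:(\Sph)^n\to[0,1]$ is a test that may depend on $P$. Both $P$ and $R$ range over all Borel probability measures, including discrete ones.

Our first result, Theorem~\ref{upper}, gives a simulation test of level $\alpha$ with the following property. If $m\ge100Bn^2/\eta^3$, it has power at least $1-\beta-\eta$ whenever $Q\le BP$ and
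\[
\rho(P,Q)>\min\big\{\eps_n^*(\alpha-\eta,\beta),\ 2\,\eps_n(P;\alpha-\eta,\beta)\big\}+\frac1n .
\]
No real observation is lost, and the required $m$ depends neither on $d$ nor on the size of $\cF$.

Our second result, Theorem~\ref{region}, describes the sample sizes that suffice for all distances \eqref{rho}. Fix the separation and the error probabilities up to constant factors, and suppose that $k$ observations suffice for each known null distribution. For alternatives with $P/B\le Q\le BP$, $B\ge4$, the condition is
\begin{equation}\label{law}
\min(n,m)\gtrsim k\qquad\text{and}\qquad \min(n,m)+\frac{\max(n,m)}{B}\gtrsim k^2 .
\end{equation}
The gradual trade-off known for total variation is therefore not the worst case. There is a distance for which an artificial sample smaller than a constant times $Bk^2$ leaves the required number of real observations at order $k^2$, whereas a constant factor more reduces it to $k$. For equal sample sizes the largest possible exponent is $2$ rather than $4/3$. Finally, if the density ratio is unrestricted, no finite number of artificial observations can replace knowledge of $P$ for this distance.

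Section~\ref{simple} constructs the test and proves its optimality, and Section~\ref{composite} carries it over to composite hypotheses. The distance behind the lower bounds is built in Section~\ref{lower}. Section~\ref{sizes} proves \eqref{law}, and Section~\ref{discussion} lists what remains open.

\section{Resampling under a simple hypothesis}\label{simple}

The idea is to treat the \emph{pooled} sample as a known null distribution. Put $M=n+m$, and let $Z=(Z_1,\ldots,Z_M)$ be a uniformly random rearrangement of $X_1,\ldots,X_n,Y_1,\ldots,Y_m$. Let $I=(I_1,\ldots,I_n)$ be the positions of $X_1,\ldots,X_n$ in $Z$. Then $I$ takes values in the set $\cI$ of $n$-tuples with distinct entries from $[M]=\{1,\ldots,M\}$.

For $z\in(\Sph)^M$ and a probability vector $p$ on $[M]$, write
\[
P_z=\frac1M\sum_{i=1}^M\delta_{z_i},\qquad P_{z,p}=\sum_{i=1}^Mp_i\delta_{z_i},
\]
and let $p^n$ be the law of $n$ independent draws from $p$. Throughout, $\TV$ denotes the total variation distance, normalized to lie in $[0,1]$. Conditioning a probability measure on an event moves it in this distance by the probability of the complement. Hence
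\begin{equation}\label{birthday}
\TV\big(p^n,\ p^n(\,\cdot\mid\cI)\big)\le\binom n2\sum_{i=1}^Mp_i^2 .
\end{equation}

\begin{lem}\label{pool}
Suppose that $Q$ has a density $w$ with respect to $P$, and put $\pi_i=w(Z_i)/\sum_{j=1}^Mw(Z_j)$. The conditional law of $I$ given $Z$ is $\pi^n(\,\cdot\mid\cI)$.
\end{lem}

\begin{proof}
The tuple $I$ is uniform on $\cI$. Given $I=i$, the entries of $Z$ are independent, with law $Q$ at the positions $i_1,\ldots,i_n$ and law $P$ elsewhere. So $(Z,I)$ has the density $|\cI|^{-1}\prod_{j=1}^nw(z_{i_j})$ with respect to the product of $P^M$ and counting measure. For fixed $z$, this is proportional to $\prod_{j}\pi_{i_j}$.
\end{proof}

The law in Lemma~\ref{pool} is that of rejective sampling \cite{Ha}, and the same computation underlies weighted conformal prediction \cite{TBCR}. In the present setting it says that, given $Z$, the data are almost an independent sample from $P_{Z,\pi}$. The tester does not know $\pi$, but does know $P_Z$, and can therefore use a minimax test of $P_Z$.

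Fix $\alpha,\beta>0$ with $\alpha+\beta\le1$. Let $\Psi$ be the finite set of all functions $\psi:[M]^n\to\{0,1/m,\ldots,1\}$ whose average over $\cI$ is at most $\alpha$. For $\psi\in\Psi$ put
\begin{equation}\label{defr}
r(\psi,z)=\sup\big\{\rho(P_z,P_{z,p}):\ p^n\psi<1-\beta\big\},
\end{equation}
with $\sup\emptyset=0$. The set of $p$ in \eqref{defr} is relatively open and $\rho(P_z,P_{z,p})$ is continuous in $p$. The supremum may thus be taken over rational vectors, and it is measurable in $z$. Let $\psi_z$ be the first minimizer of $r(\cdot,z)$ in a fixed enumeration of $\Psi$. The \emph{pooled test} rejects with probability
\[
\Xi_{n,m}=\psi_Z(I).
\]
It depends only on $\cF$, $\alpha$, $\beta$ and the two samples.

\begin{thm}\label{upper}
The pooled test has level $\alpha$. Let $0<\eta<\alpha$, $B\ge1$ and $m\ge100Bn^2/\eta^3$. If $Q\le BP$ and
\begin{equation}\label{sep}
\rho(P,Q)>\min\big\{\eps_n^*(\alpha-\eta,\beta),\ 2\,\eps_n(P;\alpha-\eta,\beta)\big\}+\frac1n,
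\end{equation}
then $\BE\,\Xi_{n,m}\ge1-\beta-\eta$.
\end{thm}

\begin{proof}
If $Q=P$, then $I$ is uniform on $\cI$ given $Z$, and the level follows from the definition of $\Psi$.

For the power, write $\eps^*=\eps_n^*(\alpha-\eta,\beta)$, and choose a version $w\le B$ of ${\rm d}Q/{\rm d}P$. By \eqref{sep}, there are $f\in\cF$ and a test $\tau$ with $P^n\tau\le\alpha-\eta$ such that
\begin{equation}\label{witness}
|Qf-Pf|>\min\{\eps^*,2t\}+\frac1n,\qquad\text{where}\quad t=\sup\{\rho(P,R):R^n\tau<1-\beta\}.
\end{equation}
For any test $\sigma$ and any $z$, let $\sigma_z(i)$ be the number $\sigma(z_{i_1},\ldots,z_{i_n})$ rounded up to a multiple of $1/m$. Then $p^n\sigma_z\ge P_{z,p}^n\sigma$ for each $p$.

\smallskip\noindent\emph{Step 1: $r(\psi_z,z)\le\eps^*$ for every $z$.}
Let $\sigma$ be any test with $P_z^n\sigma\le\alpha-\eta$. By \eqref{birthday} for the uniform vector, the average of $\sigma_z$ over $\cI$ is at most $\alpha-\eta+n^2/(2M)+1/m\le\alpha$. Thus $\sigma_z\in\Psi$, and
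\[
r(\psi_z,z)\le r(\sigma_z,z)\le\sup\{\rho(P_z,R):R^n\sigma<1-\beta\}.
\]
The infimum over $\sigma$ gives $r(\psi_z,z)\le\eps_n(P_z;\alpha-\eta,\beta)\le\eps^*$.

\smallskip\noindent\emph{Step 2: $r(\psi_Z,Z)\le2t$ with high probability.}
Let $\bar\tau$ be the average of $\tau$ over all ordered $n$-tuples of artificial observations with distinct indices. This is a $U$-statistic of degree $n$ with mean $P^n\tau$. By Hoeffding's bound \cite{Ho}, its variance is at most $n/m$ times that of its symmetrized kernel, hence at most $n/(4m)$. So the event
\[
E_0=\{\bar\tau\le\alpha-\eta/2\}
\]
fails with probability at most $n/(m\eta^2)$.

A uniform element of $\cI$ meets the $n$ positions of the real observations with probability at most $n^2/M\le\eta/100$. On $E_0$, the average of $\tau(Z_{i_1},\ldots,Z_{i_n})$ over $\cI$ is therefore at most $\alpha-\eta/2+\eta/100$. This has two consequences. First, $\tau_Z\in\Psi$. Second, by \eqref{birthday}, $P_Z^n\tau<\alpha\le1-\beta$, so that $\rho(P,P_Z)\le t$.

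If $p^n\tau_Z<1-\beta$, then $P_{Z,p}^n\tau<1-\beta$ and thus $\rho(P,P_{Z,p})\le t$. The triangle inequality yields $r(\psi_Z,Z)\le r(\tau_Z,Z)\le2t$ on $E_0$.

\smallskip\noindent\emph{Step 3: the reweighted pool is far from the pool.}
Consider the events
\begin{gather*}
E_1=\Big\{\sum_{j=1}^mw(Y_j)\ge\frac m2\Big\},\qquad
E_2=\Big\{\Big|\sum_{j=1}^mw(Y_j)\big(f(Y_j)-Qf\big)\Big|\le\frac m{8n}\Big\},\\
E_3=\Big\{\Big|\frac1m\sum_{j=1}^mf(Y_j)-Pf\Big|\le\frac1{4n}\Big\}.
\end{gather*}
We have $Pw=1$, $Pw^2\le B$ and $P\big(w(f-Qf)\big)=0$. By Chebyshev's inequality, these events fail with probabilities at most $4B/m$, $64Bn^2/m$ and $4n^2/m$, respectively. On their intersection, $\sum_i\pi_i^2\le\max_i\pi_i\le2B/m$ and
\[
|P_{Z,\pi}f-Qf|\le\frac2m\Big(\frac m{8n}+nB\Big),\qquad |P_Zf-Pf|\le\frac1{4n}+\frac nm .
\]
The two bounds add up to at most $1/n$, so \eqref{witness} gives $\rho(P_Z,P_{Z,\pi})>\min\{\eps^*,2t\}$.

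\smallskip\noindent\emph{Step 4: conclusion.}
The event
\[
G=\Big\{\sum_i\pi_i^2\le\frac{2B}m,\quad \rho(P_Z,P_{Z,\pi})>r(\psi_Z,Z)\Big\}
\]
depends only on $Z$. By Steps 1--3 it contains $E_0\cap E_1\cap E_2\cap E_3$. On $G$, the definition \eqref{defr} implies $\pi^n\psi_Z\ge1-\beta$. Lemma~\ref{pool} and \eqref{birthday} then give $\BE[\psi_Z(I)\mid Z]\ge1-\beta-Bn^2/m$. Altogether,
\[
\BE(1-\Xi_{n,m})\le\beta+\frac{73Bn^2}m+\frac n{m\eta^2}\le\beta+\eta. \qedhere
\]
\end{proof}

\begin{rem}
If $\cF$ contains a nonconstant function, distributions on two points show that $\eps_n^*$ is at least of order $n^{-1/2}$. The term $1/n$ in \eqref{sep} is then negligible in comparison with $\eps_n^*$. The second bound in \eqref{sep} says that the test adapts to easy null distributions without being told which one it faces.
\end{rem}

\begin{rem}
The minimization over $\Psi$ is not meant as an algorithm, but the pooling device also applies to an existing procedure. Suppose that tests $\tau_R$ of level $\alpha$ are given for all finitely supported null distributions $R$, depending measurably on $R$. By \eqref{birthday}, the simulation test $\tau_{P_Z}(X_1,\ldots,X_n)$ has level $\alpha+n^2/(2M)$. For $Q\le BP$, Lemma~\ref{pool} and the bound for $E_1$ show that its power differs by at most $5Bn^2/m$ from the mean power of $\tau_{P_Z}$ against $P_{Z,\pi}$. This takes a single call of the procedure.
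\end{rem}

\section{Resampling under a composite hypothesis}\label{composite}

Now let the hypothesis be $Q\in\{P_\vartheta:\vartheta\in\Theta\}$, where $\vartheta\mapsto P_\vartheta$ is measurable. As in \cite{EHM}, we draw the artificial sample from a fitted distribution $P_{\widehat\vartheta}$. Unlike there, we compute $\widehat\vartheta$ from $n'$ further observations and calibrate by the pooled test instead of the parametric bootstrap. Write $H^2(P,R)=\int(\sqrt{{\rm d}P}-\sqrt{{\rm d}R})^2$ for the squared Hellinger distance.

\begin{cor}\label{comp}
Let $\alpha,\beta,\eta,B$ and $m$ be as in Theorem~\ref{upper}. Suppose that $\BE_\vartheta H^2(P_\vartheta,P_{\widehat\vartheta})\le\kappa/n'$ for each $\vartheta\in\Theta$. Then the pooled test, with artificial observations from $P_{\widehat\vartheta}$, has level $\alpha+\sqrt{\kappa n/n'}$ for the composite hypothesis. Its power is at least $1-\beta-\eta$ against each $Q$ such that $Q\le BP_\vartheta$ and \eqref{sep} holds with $P=P_\vartheta$, for all $\vartheta\in\Theta$.
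\end{cor}

\begin{proof}
Condition on $\widehat\vartheta$, which is independent of $X_1,\ldots,X_n$. The statement on the power is then Theorem~\ref{upper} with $P=P_{\widehat\vartheta}$. If $Q=P_\vartheta$, replacing the law of the data by $P_{\widehat\vartheta}^n$ changes the rejection probability by at most $\TV(P_\vartheta^n,P_{\widehat\vartheta}^n)\le\sqrt n\,H(P_\vartheta,P_{\widehat\vartheta})$. After the replacement, that probability is at most $\alpha$. Take expectations and use Jensen's inequality.
\end{proof}

\section{Lower bounds}\label{lower}

We construct a distance for which every known null distribution is easy to test, while artificial samples are of little use. It is generated by indicators of sets of mutually orthogonal vectors over a finite field. Two independent draws from a distribution are rarely orthogonal, unless the distribution puts much of its mass on a comparatively small set. A tester who knows the null distribution can inspect that set, but an artificial sample does not reveal it.

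\subsection{Frames}

Let $q$ be a prime and $a$ an even integer. Put $V=\mathbb F_q^a$ and $U=|V|=q^a$, and let $\omega$ be a nondegenerate alternating bilinear form on $V$. Call $x$ and $y$ \emph{orthogonal} if $\omega(x,y)=0$; each vector is orthogonal to itself. A \emph{frame} is an ordered tuple of linearly independent, pairwise orthogonal vectors. When convenient, we identify it with the set of its entries.

A frame of length $j<a/2$ can be extended by one vector in exactly $q^{a-j}-q^j$ ways. Since this number depends only on $j$, a uniformly distributed frame can be generated one entry at a time, and its initial segments are uniformly distributed. The uniform law is also invariant under permutations of the entries. Hence any fixed selection of entries of a uniform frame, in any order, is a uniform frame. The same statements hold for the new entries in a uniform extension of a given frame.

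We also need the following form of Lindsey's lemma. For $g:V\to[0,\infty)$,
\begin{equation}\label{lindsey}
\sum_{x,y:\,\omega(x,y)=0}g(x)g(y)\le\frac1q\Big(\sum_xg(x)\Big)^2+\sqrt U\sum_xg(x)^2 .
\end{equation}
To see this, write the indicator of $\omega(x,y)=0$ as $q^{-1}\sum_{\lambda\in\mathbb F_q}\exp(2\pi{\rm i}\lambda\omega(x,y)/q)$. For $\lambda\ne0$, the matrix of these exponentials is $\sqrt U$ times a unitary matrix.

Fix integers $N,\ell\ge1$ and put
\[
K=4N+8,\qquad s=\ell^3+K .
\]
For a frame $S$ of length $s$, let $\nu_S$ be the law of $(u_1,\ldots,u_N,v_1,\ldots,v_\ell)$. Here $u_1,\ldots,u_N$ are drawn from $S$ without replacement and, independently, $(S,v_1,\ldots,v_\ell)$ is a uniform extension of $S$. Let $\nu$ be the uniform law on frames of length $N+\ell$.

\begin{lem}\label{frames}
For fixed $q,N,\ell$ and all sufficiently large even $a$, there are frames $S_1,\ldots,S_T$ of length $s$ with the following properties.
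\begin{itemize}
\item[(E)] For each $J\subset\{1,\ldots,T\}$ with $|J|\le U^{2/3}$, we have $\big|\bigcup_{j\in J}S_j\big|\ge(s-K)|J|$.
\item[(C)] $\TV\big(T^{-1}\sum_{j=1}^T\nu_{S_j},\ \nu\big)\le1/\ell$.
\end{itemize}
\end{lem}

\begin{proof}
Let $T=U^{N+1}$ and choose $S_1,\ldots,S_T$ independently and uniformly. Put $D=2q^{2s}$, which does not depend on $a$. For $a\ge4s$, each frame of length less than $2s$ has at least $U/D$ extensions by one vector.

Fix $J$ with $|J|=t\le U^{2/3}$, and reveal the $ts$ entries of the frames $S_j$, $j\in J$, one by one. Given the past, an entry repeats an earlier one with probability at most $tsD/U$. This is at most $U^{-1/4}$ for large $a$. The probability of more than $tK$ repetitions is thus at most
\[
2^{ts}U^{-tK/4}=2^{ts}U^{-t(N+2)}.
\]
There are at most $U^{t(N+1)}$ sets $J$ of size $t$. So (E) fails with probability at most $\sum_{t\ge1}(2^s/U)^t$, which tends to $0$ as $a\to\infty$.

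For a uniform frame $S$ we have $\BE\,\nu_S=\nu$. Each atom of $\nu_S$ has mass at most $(D/U)^\ell$, and each atom of $\nu$ has mass at least $U^{-N-\ell}$. Hence ${\rm d}\nu_S/{\rm d}\nu\le U^ND^\ell$. By independence, the average $\bar\nu=T^{-1}\sum_j\nu_{S_j}$ satisfies
\[
\BE\int\Big(\frac{{\rm d}\bar\nu}{{\rm d}\nu}-1\Big)^2{\rm d}\nu\le\frac{U^ND^\ell}T=\frac{D^\ell}U .
\]
The right-hand side tends to $0$, so (C) also holds with probability tending to $1$.
\end{proof}

\subsection{The distance}

For $B\ge4$, let $\cR_B(n,m)$ be the infimum, over all simulation tests, of the sum of two quantities:
\begin{itemize}
\item the supremum of the rejection probability over all $Q=P$;
\item the supremum of the acceptance probability over all $(P,Q)$ with $P/B\le Q\le BP$ and $\rho(P,Q)\ge1/4$.
\end{itemize}
In this definition we admit only distributions with bounded densities on $\Sph$, which makes lower bounds stronger. Note that $\cR_B(n,m)=\cR_B(m,n)$.

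\begin{thm}\label{main}
There is an absolute constant $C_0$ with the following property. For each $\eps\in(0,1)$ and each integer $N\ge1$, there is a countable class $\cA$ of Borel subsets of $\Sph$ such that, for $\rho(P,Q)=\sup_{A\in\cA}|P(A)-Q(A)|$:
\begin{itemize}
\item[(a)] $\eps_k^*(0.01,0.01)<\eps$ whenever $k\ge C_0\eps^{-3}\sqrt N$;
\item[(b)] for all $n,m\ge1$ and $B\ge4$,
\[
\cR_B(n,m)\ge1-\frac1N\Big(\frac n2+\frac mB\Big);
\]
\item[(c)] $\cR_B(n,m)\ge0.9$ for all $m\ge1$ and $B\ge4$ if $n\le\sqrt N$.
\end{itemize}
\end{thm}

\begin{proof}
Put $\delta=\eps/8$ and $k_2=2\lceil4/\delta\rceil$, and fix a prime $q\ge400k_2^2$. For each $\ell\ge1$ apply Lemma~\ref{frames}. This gives a space $V_\ell$ of size $U_\ell$ and frames $S_{\ell,j}$ of length $s_\ell$. We take the dimension so large that $U_\ell\ge q^6$ and $s_\ell U_\ell^{-2/3}\le\delta$.

Let $\Omega$ be the disjoint union of the $V_\ell$. The class $\cA$ consists of all frames $S_{\ell,j}$, regarded as sets, and of all subsets of $\Omega$ with at most $N$ points. To place it on the sphere, partition $\Sph$ into Borel cells of positive surface measure, indexed by $\Omega$, and identify each point with its cell. Then $\rho$ depends only on the distributions induced on $\Omega$. Conversely, a finitely supported distribution on $\Omega$ yields a bounded density that is constant on each cell. For such densities, the position of an observation within its cell carries no information. We may therefore work on $\Omega$.

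\medskip\noindent\emph{Proof of (a).}
Let $P$ be any distribution on $\Omega$. Put $W_\ell=\{x\in V_\ell:P(x)>U_\ell^{-2/3}\}$, and call the other points of $V_\ell$ \emph{light}. Let
\[
J_\ell=\{j:\ |S_{\ell,j}\cap W_\ell|>2K\},\qquad t=\lfloor U_\ell^{2/3}\rfloor ,
\]
and note that $|W_\ell|\le t$. We claim that $|J_\ell|<t$. Otherwise, the union of $t$ frames with indices in $J_\ell$ would have at most
\[
|W_\ell|+t(s_\ell-2K-1)\le t(s_\ell-2K)
\]
points, contradicting (E).

Thus (E) applies to every subset of $J_\ell$. By Hall's marriage theorem, with each index repeated $s_\ell-K$ times, there are pairwise disjoint sets $S'_{\ell,j}\subset S_{\ell,j}$, $j\in J_\ell$, of size $s_\ell-K$. We call them \emph{cores}. It follows that each $A\in\cA$ is a disjoint union $A_1\cup A_2$, where $|A_1|\le2K$ and $A_2$ is
\begin{itemize}
\item empty, or
\item a core, or
\item a set of pairwise orthogonal light points of one space $V_\ell$, with $P(A_2)\le\delta$.
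\end{itemize}
For a frame with $j\notin J_\ell$, the last case arises with $A_2=S_{\ell,j}\setminus W_\ell$.

Let $k_3=\lceil C_1\sqrt K/\delta\rceil$, where $C_1\ge1$ is a large absolute constant. Put $L=200k_3^2$ and $F=\{x\in\Omega:P(x)>1/L\}$, so that $|F|<L$. Suppose that $|Q(A)-P(A)|\ge4\delta$ for some $A\in\cA$. Since $P(A_1\setminus F)\le2K/L<\delta$, one of the following holds:
\begin{itemize}
\item[(1)] $|Q(S')-P(S')|\ge2\delta$ for some core $S'$;
\item[(2)] $Q$ gives mass at least $2\delta$ to a set of pairwise orthogonal light points of one $V_\ell$;
\item[(3)] $Q$ gives mass at least $\delta$ to a set of at most $2K$ points outside $F$;
\item[(4)] $|Q(F')-P(F')|\ge\delta$ for some $F'\subset F$.
\end{itemize}
For each case we give a test with both error probabilities at most $1/400$.

\emph{Case (1).} Use $k_1=\lceil400/\delta^2\rceil$ observations, and reject if the empirical frequency of some core differs from its $P$-probability by at least $\delta$. The cores are disjoint, so the variances of their frequencies add up to at most $1/k_1$ under any distribution. Chebyshev's inequality bounds both errors by $1/(k_1\delta^2)$.

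\emph{Case (2).} Use $k_2$ observations, and reject if two of them are light, lie in the same $V_\ell$ and are orthogonal. Apply \eqref{lindsey} to the restriction of $P$ to the light points of each $V_\ell$. Under $P$, a given pair then leads to rejection with probability at most
\[
\sum_\ell P(V_\ell)\big(q^{-1}+U_\ell^{-1/6}\big)\le\frac2q .
\]
So the level is at most $k_2^2/q\le1/400$. In case (2), both halves of the sample meet the set in question, except with probability $2(1-2\delta)^{k_2/2}\le2e^{-8}<1/400$.

\emph{Case (3).} Use $k_3$ observations, and reject if two of them coincide at a point outside $F$. The level is at most $k_3^2/(2L)=1/400$. In case (3), at least $\delta k_3/2\ge C_1\sqrt K/2$ observations fall into the set in question, except with probability $4/(\delta k_3)\le4/C_1$. By the birthday bound, $j$ independent draws from any distribution on at most $2K$ points are distinct with probability at most $\exp(-j(j-1)/(4K))$. The second error is therefore at most $1/400$ if $C_1$ is large enough.

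\emph{Case (4).} Merge all points outside $F$ into one. We use the following result of \cite{VV}, amplified by a majority vote: a known distribution on at most $L$ points can be tested against all distributions at total variation distance at least $\delta$, with both errors at most $1/400$, from $k_4=O(\sqrt L/\delta^2)$ observations.

Reject if one of the four tests rejects. This test has level $0.01$ and uses $\max(k_1,\ldots,k_4)\le C_0\eps^{-3}\sqrt N$ observations. Its power is at least $0.99$ whenever $\rho(P,Q)>4\delta=\eps/2$. Since $P$ was arbitrary, (a) follows.

\medskip\noindent\emph{Proof of (b).}
Take $\ell\ge n+m$ and omit it from the notation, so that $s=s_\ell\ge\ell^3$. Write $\lambda_S$ for the uniform distribution on the entries of $S$. We define two priors.

Under the null prior, $S$ is a uniform frame of length $s$, and $P=Q=\lambda_S$.

Under the alternative prior, $j$ is uniform on $\{1,\ldots,T\}$, the frame $(S_j,S^+)$ is a uniform extension of $S_j$ to length $2s$, and
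\[
P=\frac1B\,\lambda_{S_j}+\Big(1-\frac1B\Big)\lambda_{S^+},\qquad Q=\frac12\,\lambda_{S_j}+\frac12\,\lambda_{S^+}.
\]
Then $P/B\le Q\le BP$, and $\rho(P,Q)\ge Q(S_j)-P(S_j)\ge1/4$.

We compare the law of $(X_1,\ldots,X_n,Y_1,\ldots,Y_m)$ under each prior with the uniform law $\nu_0$ on frames of length $n+m$. Under the null prior, the observations are distinct except with probability $\ell^2/(2s)$. Given that they are distinct, their law is $\nu_0$.

Under the alternative prior, first decide for each observation whether it comes from $S_j$ or from $S^+$. These labels are independent of $(j,S^+)$. The number $\Lambda$ of observations from $S_j$ satisfies
\[
\PP(\Lambda>N)\le\frac{\BE\Lambda}N=\frac1N\Big(\frac n2+\frac mB\Big).
\]
Fix labels with $\Lambda\le N$. Except with probability $\ell^2/(2s)$, the observations are distinct. In that case they consist of $\Lambda$ draws without replacement from $S_j$ and $n+m-\Lambda\le\ell$ draws without replacement from $S^+$. Given $S_j$, the latter form a uniform extension of $S_j$. So the observations have the law of a fixed selection of entries, in a fixed order, of a tuple with law $T^{-1}\sum_j\nu_{S_j}$. The same selection maps $\nu$ to $\nu_0$. By (C), their law is within $1/\ell$ of $\nu_0$.

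The laws of the observations under the two priors are thus at total variation distance at most
\[
\frac1N\Big(\frac n2+\frac mB\Big)+\frac{\ell^2}s+\frac1\ell\le\frac1N\Big(\frac n2+\frac mB\Big)+\frac2\ell .
\]
For any test, the sum of the two prior error probabilities is at least one minus this distance. Letting $\ell\to\infty$ proves (b).

\medskip\noindent\emph{Proof of (c).}
This is the construction of Paninski \cite{Pa}. Let $P$ be uniform on $2N$ points, arranged in pairs. For independent uniform signs $\xi_1,\ldots,\xi_N$, let $Q_\xi$ give the masses $(1\pm\xi_i/2)/(2N)$ to the $i$th pair. The $N$ heavier points form a set in $\cA$, so $\rho(P,Q_\xi)\ge1/4$. Moreover, $P/2\le Q_\xi\le2P$. With an independent copy $\xi'$ of $\xi$,
\[
1+\chi^2\big(\BE\,Q_\xi^n\,\big\|\,P^n\big)=\BE\Big(1+\frac1{4N}\sum_{i=1}^N\xi_i\xi_i'\Big)^n\le\exp\Big(\frac{n^2}{32N}\Big).
\]
For $n\le\sqrt N$, this gives $\TV(\BE\,Q_\xi^n,P^n)\le\frac12(e^{1/32}-1)^{1/2}<0.1$. The artificial sample has the same law under both hypotheses, and (c) follows.
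\end{proof}

\begin{rem}
The class $\cA$ does not depend on $n$, $m$ or $B$. If the density ratio is unrestricted, letting $B\to\infty$ in (b) shows that the two error probabilities add up to at least $1-n/(2N)$ for \emph{every} finite $m$. By (a), of order $\sqrt N$ observations suffice as soon as $P$ is known. This does not conflict with the fact that an infinite artificial sample determines $P$, since the hard null distributions depend on $m$.
\end{rem}

\section{The sufficient sample sizes}\label{sizes}

Fix $\eps\in(0,1/16]$. Call a class $\cF$ as in \eqref{rho} \emph{$k$-testable} if $\eps_k^*(0.01,0.01)<\eps$. For $B\in[4,\infty]$, say that $(n,m)$ is \emph{sufficient for $(k,B)$} if every $k$-testable class admits a simulation test of level $0.1$ whose power is at least $0.9$ whenever
\[
\rho(P,Q)\ge4\eps\qquad\text{and}\qquad P/B\le Q\le BP .
\]
For $B=\infty$, the second condition is dropped and $1/B$ is read as $0$.

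\begin{thm}\label{region}
There are positive constants $c$, $C$ and $k_0$, depending only on $\eps$, such that the following holds for all $k\ge k_0$ and $B\in[4,\infty]$. Put $u=\min(n,m)$ and $v=\max(n,m)$.
\begin{itemize}
\item[(a)] If $u\ge k$ and $u+v/B\ge Ck^2$, then $(n,m)$ is sufficient for $(k,B)$.
\item[(b)] If $u\le ck$ or $u+v/B\le ck^2$, then $(n,m)$ is not sufficient for $(k,B)$.
\end{itemize}
\end{thm}

\begin{proof}
The problem is symmetric in the two samples, so we may assume that $n=u$ and $m=v$.

(a) Take $C=2\cdot10^6$ and $k_0\ge1/\eps$, and let $\cF$ be $k$-testable. One of $m/B$ and $n$ is at least $10^6k^2$.

Suppose that $m\ge10^6Bk^2$. Keep $k$ real observations and apply Theorem~\ref{upper} with $\alpha=0.1$, $\beta=0.01$ and $\eta=0.05$. The right-hand side of \eqref{sep} is less than $\eps+1/k\le2\eps$, and the power is at least $0.94$.

Suppose next that $m\ge n\ge10^6k^2$. Here we use the observation from \cite{BDF} that testability forces the empirical distribution to be accurate. For any $R$, let $\tau$ be a test of level $0.01$ based on $k$ observations, with power at least $0.99$ against all distributions at distance at least $\eps$ from $R$. Let $\widehat R$ be the empirical distribution of $j\ge50k^2$ independent draws from $R$. Then $k$ draws from $\widehat R$ have distinct indices except with probability $k^2/(2j)$, in which case no repetition distinguishes them from a sample from $R$. Hence
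\[
0.99\;\PP\big(\rho(\widehat R,R)\ge\eps\big)\le\BE\big(\widehat R^k\tau\big)\le0.01+\frac{k^2}{2j}\le0.02 .
\]
With probability at least $0.9$, the empirical distributions of both samples are therefore at distance less than $\eps$ from their population counterparts. The test that rejects if the two empirical distributions are at distance at least $2\eps$ has the required level and power.

(b) Put $N=\lfloor(k\eps^3/C_0)^2\rfloor$, and choose $k_0$ so large that $N\ge1$. Then $N\ge(k\eps^3/C_0)^2/2$. By Theorem~\ref{main}(a), the class $\cA$ constructed for $\eps$ and $N$ is $k$-testable. For small enough $c$, the assumption implies that $n\le\sqrt N$ or $n+m/B\le N/2$.

By Theorem~\ref{main}(c) and (b), the two error probabilities of any simulation test then add up to at least $1/2$. For $B=\infty$, this follows by letting $B\to\infty$. The alternatives used there satisfy $\rho(P,Q)\ge1/4\ge4\eps$. So level $0.1$ and power $0.9$ cannot both be attained.
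\end{proof}

\begin{rem}
For bounded $B$ and $n=m$, Theorem~\ref{region} shows that the worst-case cost of the two-sample problem is of order $k^2$, as compared with $k^{4/3}$ for total variation \cite{CDVV}. For $n$ of order $k$, it shows that the order $Bn^2$ in Theorem~\ref{upper} cannot be lowered, either in $n$ or in $B$.
\end{rem}

\section{Discussion}\label{discussion}

We have compared tests that simulate the null distribution with tests that know it, for all distances of the form \eqref{rho}. Under a bound $B$ on the density ratio, of order $Bn^2$ artificial observations make the two essentially equivalent. With fewer of them, the required number of real observations can be squared. Only the measurable structure of the sphere and the existence of a partition into cells of positive measure were used, so the results do not depend on the dimension.

The lower bound concerns the worst case over distances, and it does not say that a particular statistic, such as that of \cite{EHM}, needs so large an artificial sample. It would be useful to characterize the distances for which $m$ of order $n$ is enough, and to know whether a classical distance shows the abrupt transition of Theorem~\ref{main}. We also leave open the dependence of the constants in Theorem~\ref{region} on $\eps$, and whether the factor $2$ in \eqref{sep} is necessary.

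\begin{thebibliography}{99}

\bibitem{APS} E. Arias-Castro, B. Pelletier and V. Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.} \textbf{30}, 448--471.

\bibitem{BW} S. Balakrishnan and L. Wasserman (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.} \textbf{47}, 1893--1927.

\bibitem{BFRSW} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White (2013). Testing closeness of discrete distributions. \emph{J. ACM} \textbf{60}, Article 4.

\bibitem{BV} B. B. Bhattacharya and G. Valiant (2015). Testing closeness with unequal sized samples. \emph{Advances in Neural Information Processing Systems} \textbf{28}.

\bibitem{BDF} M. Bun, R. Desai and R. Ferreira Pinto Jr. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.

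\bibitem{CDVV} S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{Proc. 25th ACM--SIAM Symposium on Discrete Algorithms}, 1193--1203.

\bibitem{CJMZ} F. Chen, M. D. Jim\'enez-Gamero, S. Meintanis and L. Zhu (2022). A general Monte Carlo method for multivariate goodness-of-fit testing applied to elliptical families. \emph{Comput. Statist. Data Anal.} \textbf{175}, 107548.

\bibitem{DK} I. Diakonikolas and D. M. Kane (2016). A new approach for testing properties of discrete distributions. \emph{Proc. 57th IEEE Symposium on Foundations of Computer Science}, 685--694.

\bibitem{EHM} B. Ebner, N. Henze and S. Meintanis (2023). A unified approach to goodness-of-fit testing for spherical and hyperspherical data. arXiv:2305.14844.

\bibitem{Fr} J. H. Friedman (2003). On multivariate goodness-of-fit and two-sample testing. \emph{Proceedings of PHYSTAT2003}, SLAC, Stanford.

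\bibitem{GP} P. R. Gerber and Y. Polyanskiy (2024). Likelihood-free hypothesis testing. \emph{IEEE Trans. Inform. Theory} \textbf{70}.

\bibitem{Ha} J. H\'ajek (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.} \textbf{35}, 1491--1523.

\bibitem{Ho} W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.

\bibitem{LCS} J. Lam-Weil, A. Carpentier and B. K. Sriperumbudur (2022). Local minimax rates for closeness testing of discrete distributions. \emph{Bernoulli} \textbf{28}, 1179--1197.

\bibitem{Pa} L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} \textbf{54}, 4750--4755.

\bibitem{TBCR} R. J. Tibshirani, R. F. Barber, E. J. Cand\`es and A. Ramdas (2019). Conformal prediction under covariate shift. \emph{Advances in Neural Information Processing Systems} \textbf{32}.

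\bibitem{VV} G. Valiant and P. Valiant (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.} \textbf{46}, 429--455.

\end{thebibliography}

\end{document}
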